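# A SHORT CONVERGENCE PROOF FOR TWO MINIMIZATION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Liou and Yao proposed an implicit and an explicit algorithm for the problem

$$\min_{x\in \operatorname{Fix}(S)\cap\Omega}\ \frac{\mu}{2}\langle Bx,x\rangle+\frac12\|x\|^2$$

in a Hilbert space. Here $\mu\ge0$, $B$ is bounded, positive and self-adjoint, $S$ is nonexpansive, and $\Omega$ is the solution set of a monotone equilibrium problem with an $\alpha$-inverse-strongly monotone term. For a nonempty feasible set, a step size $0<r<2\alpha$ and control conditions that include theirs, we derive the strong convergence of both algorithms from a single inequality. The proof needs no preliminary bound on the iterates, no asymptotic regularity and no auxiliary lemma on sequences.

**Key Words and Phrases:** Nonexpansive mapping, equilibrium problem, quadratic minimization, strong convergence.

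**2020 Mathematics Subject Classification:** 47H09, 47J25, 49J40, 90C25.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. We fix a nonexpansive mapping $S:C\to C$, with fixed point set $\operatorname{Fix}(S)$, and a mapping $A:C\to H$ which is $\alpha$-inverse-strongly monotone for some $\alpha>0$. Thus, for all $x,y\in C$,

$$\|Sx-Sy\|\le\|x-y\|,\qquad \langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2 .$$

For a bifunction $F:C\times C\to\mathbb R$, let $\Omega$ be the set of all $z\in C$ such that

$$F(z,y)+\langle Az,y-z\rangle\ge0,\quad\forall y\in C. \tag{1.1}$$

Given $\mu\ge0$ and a positive self-adjoint bounded linear operator $B$ on $H$, we consider the problem

$$\min_{x\in\Gamma}\ \frac{\mu}{2}\langle Bx,x\rangle+\frac12\|x\|^2,\qquad \Gamma:=\operatorname{Fix}(S)\cap\Omega. \tag{1.2}$$

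Equilibrium problems go back to Blum and Oettli [3], and the resolvent $T_r$ of a bifunction was studied by Combettes and Hirstoaga [6]. For problem (1.2), Yao, Liou and Yao [19] introduced the implicit algorithm

$$x_t=P_C\big[(I-t(I+\mu B))ST_r(x_t-rAx_t)\big] \tag{1.3}$$

and the explicit algorithm

$$x_{n+1}=\beta_nx_n+(1-\beta_n)P_C\big[(I-\alpha_n(I+\mu B))ST_r(x_n-rAx_n)\big]. \tag{1.4}$$

These descend from the methods of Browder [4], Halpern [9], Yamada [18] and Xu [17]. Under the standing assumptions of Section 2, with $B$ strongly positive, it is shown in [19, Theorems 3.1 and 3.3] that both algorithms converge strongly to the solution of (1.2). For (1.4), the sequences $\{\alpha_n\},\{\beta_n\}\subset[0,1]$ are required to satisfy

- (C1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (C2) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$.

The proof in [19] treats the two algorithms separately. For (1.4) it bounds the iterates, applies Suzuki's lemma [16], shows that several residuals vanish, and ends with Xu's lemma [17].

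Shorter routes to theorems of this type are known. Maingé [13] avoided Suzuki's lemma by distinguishing whether or not the distance to the solution is eventually monotone. Saejung and Yotkaew [15] and He and Yang [10] packaged this case distinction into lemmas on real sequences. Barros, Guigues, Behling and Santos [2, Lemma 3.1] recently used a related lemma for Halpern's method in $\mathbb R^n$. Aoyama [1] obtained simple proofs of related results by reduction to earlier convergence theorems. To treat (1.4) by the sequence lemmas, one bounds the iterates, derives a recursion, verifies a condition along subsequences, and invokes the lemma. The net (1.3) then needs its own argument.

In this paper we prove instead one inequality, Lemma 2.2, which holds at every point of $C$ and does not mention either algorithm. Substituting a fixed point into it gives the implicit theorem. Taking a convex combination gives the explicit theorem. There is no case distinction, and no property of the iterates has to be established beforehand.

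The ingredients are classical. Lemma 2.1 is a known type of statement about compositions with averaged mappings (cf. Bruck and Reich [5]), and the weak limit in Lemma 2.2 is identified by Opial's argument [14]. Both are proved in full below. The "$\varepsilon$ plus a large constant" form of Lemma 2.2 and its proof by contradiction are modelled on Ehrling's lemma. The closest ideas we know in fixed point theory come from proof mining, where the inner product in the optimality condition is controlled by the fixed point residual: see Kohlenbach [12], Ferreira, Leuştean and Pinto [8], and Dumitru and Leuştean [7, Lemma 4.7]. What we add is to make this control global and quadratic in the residual, so that the averaging in (1.4) cancels it within a single step.

## 2. Preliminaries

Our standing assumptions are those on $C,S,A,B,\mu$ above, together with $\Gamma\ne\emptyset$, $0<r<2\alpha$, and the usual conditions on $F$:

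- (H1) $F(x,x)=0$ for $x\in C$;
- (H2) $F(x,y)+F(y,x)\le0$ for $x,y\in C$;
- (H3) $\limsup_{s\downarrow0}F(x+s(z-x),y)\le F(x,y)$ for $x,y,z\in C$;
- (H4) $F(x,\cdot)$ is convex and lower semicontinuous for $x\in C$.

The restriction $0<r<2\alpha$ and the self-adjointness of $B$ are used in the proofs of [19], although they are not listed in its theorems. Neither can be omitted (Remark 3.5).

For $w\in H$, the point $T_rw$ in (1.3) and (1.4) is by definition the unique $u\in C$ such that

$$F(u,y)+\tfrac1r\langle y-u,u-w\rangle\ge0,\quad\forall y\in C. \tag{2.1}$$

Under (H1)–(H4) exactly one such point exists [3, 6]. This fact is needed to state the algorithms, and we quote no other property of $T_r$.

We also use the weak sequential compactness of bounded closed convex sets, and the projection theorem. The latter gives that $P_C$ is nonexpansive and

$$\|P_Cw-z\|^2\le\langle w-z,P_Cw-z\rangle,\quad\forall w\in H,\ z\in C. \tag{2.2}$$

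Put

$$U=T_r(I-rA),\qquad T=SU,\qquad G=I+\mu B,\qquad L=1+\mu\|B\|,\qquad W_t=P_C(I-tG)T .$$

Then (1.3) and (1.4) read

$$x_t=W_tx_t,\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)W_{\alpha_n}x_n .$$

For $0\le t\le1/L$, the self-adjoint operator $I-tG$ satisfies $0\le I-tG\le(1-t)I$, so

$$\|I-tG\|\le1-t. \tag{2.3}$$

**Lemma 2.1.** *The mapping $T:C\to C$ is nonexpansive, $\operatorname{Fix}(T)=\Gamma$, and $\Gamma$ is closed and convex.*

*Proof.* Comparing (2.1) with (1.1) gives $\operatorname{Fix}(U)=\Omega$, so $\Gamma\subset\operatorname{Fix}(T)$. For $x,x'\in C$ write

$$u=Ux,\qquad u'=Ux',\qquad a=Ax-Ax',\qquad d=(x-u)-(x'-u').$$

Test the inequality (2.1) for $u$ at $y=u'$, test the one for $u'$ at $y=u$, and add. By (H2), $\langle u-u',d\rangle\ge r\langle u-u',a\rangle$. Since $u-u'=x-x'-d$, we get

$$
\begin{aligned}
\|x-x'\|^2-\|u-u'\|^2&=\|d\|^2+2\langle u-u',d\rangle\\
&\ge\|d\|^2+2r\big(\alpha\|a\|^2-\langle d,a\rangle\big)\ \ge\ \Big(1-\frac r{2\alpha}\Big)\|d\|^2 .
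\end{aligned}\tag{2.4}
$$

Hence $U$ and $T$ are nonexpansive. If $Tx=x$, choose $x'\in\Gamma$. Then $\|x-x'\|=\|Su-Su'\|\le\|u-u'\|$, so (2.4) forces $d=0$. Thus $Ux=x$ and $Sx=Tx=x$, that is, $x\in\Gamma$.

Finally, $q\in C$ is fixed by $T$ if and only if $\|Tx-q\|\le\|x-q\|$ for all $x\in C$ (for the "if" part take $x=q$). So $\operatorname{Fix}(T)$ is an intersection of $C$ with closed half-spaces. □

The objective in (1.2) is half the squared norm of the equivalent inner product $\langle G\,\cdot,\cdot\rangle$. Hence (1.2) has a unique solution $p$, the projection of $0$ onto $\Gamma$ in that inner product, and

$$\langle Gp,p-q\rangle\le0,\quad\forall q\in\Gamma. \tag{2.5}$$

The next lemma is the heart of the proof.

**Lemma 2.2.** *For every $\varepsilon>0$ there is $K\ge L$ such that, for all $x\in C$ and $0\le t\le1/K$,*

$$\|W_tx-p\|^2\le(1-t)\|x-p\|^2+t\varepsilon+tK\|x-W_tx\|^2. \tag{2.6}$$

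*Proof.* Let $x\in C$, $0\le t\le1/L$ and $y=W_tx$. By (2.2), (2.3) and $\|Tx-p\|\le\|x-p\|$,

$$
\begin{aligned}
2\|y-p\|^2&\le2\langle(I-tG)(Tx-p),y-p\rangle+2t\langle Gp,p-y\rangle\\
&\le(1-t)\big(\|x-p\|^2+\|y-p\|^2\big)+2t\langle Gp,p-y\rangle .
\end{aligned}
$$

Equivalently,

$$\|y-p\|^2\le(1-t)\|x-p\|^2+t\big(2\langle Gp,p-y\rangle-\|y-p\|^2\big). \tag{2.7}$$

Suppose that for every integer $k\ge L$, inequality (2.6) with $K=k$ fails at some $v_k\in C$ and $t_k\in[0,1/k]$. Put $y_k=W_{t_k}v_k$. Comparison with (2.7) shows that $t_k>0$ and

$$\varepsilon+\|y_k-p\|^2+k\|v_k-y_k\|^2<2\langle Gp,p-y_k\rangle. \tag{2.8}$$

By the Cauchy–Schwarz inequality, (2.8) gives first $\|y_k-p\|\le2\|Gp\|$ and then $v_k-y_k\to0$. So $\{v_k\}$ and $\{Tv_k\}$ are bounded. Since $Tv_k\in C$, we have $\|y_k-Tv_k\|\le t_k\|GTv_k\|\to0$, and therefore $v_k-Tv_k\to0$.

Pass to a subsequence with $v_k\rightharpoonup q\in C$. Since $\|v_k-Tq\|\le\|v_k-Tv_k\|+\|v_k-q\|$,

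$$\|q-Tq\|^2=\lim_k\big(\|v_k-Tq\|^2-\|v_k-q\|^2\big)\le0 .$$

Thus $q\in\Gamma$. As $y_k\rightharpoonup q$ too, (2.8) yields $\varepsilon\le2\langle Gp,p-q\rangle$, contradicting (2.5). □

## 3. Main results

We keep the standing assumptions of Section 2 and begin with the implicit algorithm.

**Theorem 3.1.** *For $0<t\le1/L$, equation (1.3) has a unique solution $x_t\in C$. As $t\to0$, $x_t$ converges in norm to the solution $p$ of (1.2).*

*Proof.* By (2.3) and Lemma 2.1, $W_t$ is a $(1-t)$-contraction of $C$, so it has a unique fixed point $x_t$. Given $\varepsilon>0$, put $x=x_t$ in (2.6). The last term vanishes, leaving $\|x_t-p\|^2\le\varepsilon$ for $0<t\le1/K$. □

The case $\mu=0$ is [19, Theorem 3.2].

**Corollary 3.2.** *As $t\to0$, the net $x_t=P_C[(1-t)ST_r(x_t-rAx_t)]$ converges in norm to the element of $\Gamma$ of least norm.*

We turn to the explicit algorithm. The notation $\alpha_n=o(\beta_n)$ means that for each $K>0$ we have $K\alpha_n\le\beta_n$ for all large $n$.

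**Theorem 3.3.** *Let $\{\alpha_n\},\{\beta_n\}\subset[0,1]$ satisfy (C1) and (C2), or more generally*

$$\alpha_n=o(\beta_n)\qquad\text{and}\qquad\sum_n\alpha_n(1-\beta_n)=\infty. \tag{3.1}$$

*Then, for every $x_0\in C$, the sequence (1.4) converges in norm to the solution $p$ of (1.2).*

*Proof.* Conditions (C1) and (C2) clearly imply (3.1). Given $\varepsilon>0$, take $K$ from Lemma 2.2 and choose $N$ with $K\alpha_n\le\beta_n$ for $n\ge N$. In particular $\alpha_n\le1/K$ for these $n$. Put $y_n=W_{\alpha_n}x_n$ and $\gamma_n=\alpha_n(1-\beta_n)$. For $n\ge N$, expanding the square and applying (2.6) gives

$$
\begin{aligned}
\|x_{n+1}-p\|^2&=\beta_n\|x_n-p\|^2+(1-\beta_n)\big(\|y_n-p\|^2-\beta_n\|x_n-y_n\|^2\big)\\
&\le(1-\gamma_n)\|x_n-p\|^2+\gamma_n\varepsilon .
\end{aligned}
$$

Subtracting $\varepsilon$ and iterating, we obtain

$$\|x_{n+1}-p\|^2-\varepsilon\le\big(\|x_N-p\|^2-\varepsilon\big)\prod_{j=N}^n(1-\gamma_j).$$

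The product tends to $0$ because $\sum_j\gamma_j=\infty$. Hence $\limsup_n\|x_n-p\|^2\le\varepsilon$, and $\varepsilon>0$ was arbitrary. □

Taking $\mu=0$ recovers [19, Theorem 3.4].

**Corollary 3.4.** *Under (3.1), for every $x_0\in C$, the sequence*

$$x_{n+1}=\beta_nx_n+(1-\beta_n)P_C\big[(1-\alpha_n)ST_r(x_n-rAx_n)\big]$$

*converges in norm to the element of $\Gamma$ of least norm.*

**Remark 3.5.** We have made explicit three restrictions that the proofs in [19] also use. The following examples show that none can be dropped. In each, $C=H$ and $F=0$, so $T_r=I$.

(a) *The bound $r<2\alpha$.* On $\mathbb R$, take $Ax=x-1$, $\alpha=1$, $r=2$, $Sx=2-x$ and $\mu=0$. Then $\Gamma=\{1\}$ but $T=I$. So $x_t=0$, and (1.4) started at $0$ stays at $0$.

(b) *Self-adjointness.* On $\mathbb R^2$, take $A=0$, $S(a,b)=(1,b)$, $\mu=1$ and $B(a,b)=(a-b,a+b)$. Then $\langle Bx,x\rangle=\|x\|^2$, and (1.2) is solved by $(1,0)$. However, $x_t=(1-\frac52t,-\frac12)$, and (1.4) leaves the line $b=-\frac12$ invariant. A non-self-adjoint $B$ should first be replaced by $(B+B^*)/2$, which does not change (1.2).

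(c) *Smallness of $t$.* On $\mathbb R$, take $A=0$, $Sx=2-x$, $B=I$ and $\mu=3$. At $t=\frac12$, equation (1.3) becomes $x=x-2$, which has no solution.

**Remark 3.6.** Strong positivity of $B$ was not used, and (3.1) allows $\beta_n\to0$ as well as $\beta_n\to1$. These are by-products of the proof. Perturbations that are small relative to the Mann parameter have been considered for related schemes by Hussain, Marino, Muglia and Alamri [11]. Since $K$ is obtained by contradiction, the argument gives no explicit rate of convergence.
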